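# The Optimal Starvation Exponent of Video Streaming with Partial Knowledge of Viewing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station can protect video viewers against congestion by prefetching, but content prefetched for a viewer who then leaves is lost. We study the smallest starvation probability that any scheduler can achieve under this tradeoff. The link has constant capacity $C$, requests are Poisson at load $1-\varepsilon\ge 1/2$, all videos have one bit-rate, and the start-up delay is at most the mean viewing time. Each request carries arbitrary side information on its viewing time. Under a tail condition that covers all laws with finite variance and all Pareto laws with finite mean, we determine the optimal exponent of the starvation probability up to constant factors. The factors depend on neither the load nor the side information. For two classes of light-tailed viewing times we also find its exact asymptotics as $\varepsilon\to0$. For hyper-exponential viewing times and no start-up delay, the exponent has order $\varepsilon^2$, and revealing whether a view belongs to the short or the long class leaves its leading term unchanged. Any fixed positive start-up delay raises the order to $\varepsilon^{3/2}$. One error-free threshold bit raises it to $\varepsilon$, the order attained with full knowledge.

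## 1 Introduction

Buffer starvation is a principal measure of the quality of experience (QoE) of video streaming. Xu et al. [1] studied it from the side of the network operator. They found that measured viewing times are close to hyper-exponential, and they computed starvation probabilities under discriminatory processor sharing (DPS). They also met two obstacles. Progressive downloading fetches content that is never watched, and their model could only approximate this. Moreover, the operator does not know how long a view will last, so they asked for the least information that a content provider must disclose.

Information on the viewing time tells the operator where prefetching is cheap. Its value therefore has to be measured with the best scheduler for that information. We optimize over all schedulers and address three questions.

*(1) How small can the starvation probability be made?*

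Let $P^*$ be the optimal starvation probability. **Our first result** (Theorem 1) is that, under a mild tail condition and with at least one stream of spare capacity,
$$C^{-K}e^{-KCJ(\varepsilon)}\le P^*\le C^Ke^{-cCJ(\varepsilon)} .$$
Here $J$ is the value of an optimization over the prefetching rule of a *single* viewer. The constants $c,K$ depend only on the tail condition.

*(2) Can the exponent be computed exactly?*

Let $b(z)$ be the largest mean amount of useful content that can be kept buffered per viewer while wasting at most a fraction $z$ of the traffic. **Our second result** (Theorem 2) applies to light-tailed viewing times when $b(z)/z$ grows at least polynomially as $z\to0$. In heavy traffic, the optimal exponent is then $\int_0^\varepsilon b(z)\,dz$ divided by the mean residual viewing time. **Our third result** (Theorem 3) gives a different formula when there is no start-up delay and the hazard rate of leaving has a positive infimum.

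*(3) Which information does the operator need?*

The table gives the answer for the hyper-exponential law fitted in [1]. Its last column is the order of the least spare capacity $\varepsilon C$ that gives $P^*\le C^{-k}$, for a large fixed $k$.

| Side information | Start-up delay | Exponent as $\varepsilon\to0$ | Spare capacity |
|---|---|---|---|
| none, or the class | zero | $1.10\,\varepsilon^2$ | $(C\log C)^{1/2}$ |
| none, or the class | positive | explicit multiple of $\varepsilon^{3/2}$ | $C^{1/3}(\log C)^{2/3}$ |
| one error-free threshold bit | zero | $0.27\,\varepsilon$ | $\log C$ |
| the viewing time | zero | $\varepsilon$ | $\log C$ |

Pareto viewing times behave differently. For tail index between 1 and 2, the order $\varepsilon$ is attained with no side information.

Section 2 describes the model. Section 3 proves the general bounds, and Section 4 refines them in heavy traffic. Section 5 evaluates several kinds of information. Section 6 reviews related work and Section 7 concludes.

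## 2 Problem Description and System Model

This section defines the cell and the QoE metric, and relates schedulers to prefetching rules for one viewer.

### 2.1 Network Model and QoE Metric

We choose units in which the bit-rate and the mean viewing time are 1. The cell is empty at time 0. Views arrive as a Poisson process of rate $\lambda=\rho C$, where $\rho=1-\varepsilon$ and $0<\varepsilon\le1/2$. They carry i.i.d. pairs $(\xi,V)$, where $V>0$ is the viewing time and $\xi$ is a *label* shown on arrival. The joint law is known, and $\bar F_\xi(x)=\mathbb P(V>x\mid\xi)$. Videos are long enough not to limit prefetching, unless their duration is part of the label.

Playback starts after a fixed delay $d\in[0,1]$. The *clock* of a view that arrived at time $a$ is $t-a-d$. The viewer leaves at clock $V$, and the departure is observed then. Position $x\ge0$ of the video has deadline $a+d+x$ and is *watched* if $x<V$.

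A scheduler delivers each video in order into an unlimited buffer, at total rate at most $C$. It may use past arrivals, labels and departures, and independent randomness. A watched position is *late* if it is not delivered by its deadline. A view *starves* if it has a late position. In particular, rejected views count as starved.

Consider the views arriving in $[0,T]$. Let $P_T$ be the expected number that starve and $\mu_T$ their expected late content, both divided by $\lambda T$. We study
$$P^*=\inf_{\text{schedulers}}\ \limsup_{T\to\infty}P_T .$$

**Remark.** The value of $P^*$ is the same if starvation pauses the playback, as in [1]. A pause can only delay the observation of $V$. Conversely, a scheduler can stop serving a starved view and simulate its departure from the conditional law.

### 2.2 Viewing Time Distribution

The residual viewing time $V_e$ has density $\mathbb P(V>x)$. Put $A(\tau)=\mathbb E\min(V_e,\tau)$. This function is concave, and $\frac12\min(\tau,1)\le A(\tau)\le\tau$ because the density is at most 1. For $p\ge0$, Fubini's theorem gives
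$$\int\mathbb E\Big(\int_0^Vp(a+x)\,dx\Big)^2da=\iint p(u)p(u')\,\mathbb P(V_e>|u-u'|)\,du\,du'.\tag{1}$$
For the indicator of an interval of length $\tau$, this is at most $2\tau A(\tau)$.

Our tail condition is that, for some $\gamma\in(0,1)$,
$$\tau A'(\tau)\le(1-\gamma)A(\tau)\quad\text{for all }\tau\ge1.\tag{R}$$
The ratio $\tau A'/A$ is continuous and less than 1. It tends to 0 if $V$ has finite variance, and to $(2-\alpha)^+$ for a Pareto tail of index $\alpha>1$. So (R) holds in both cases. It implies that $A(\tau)/\tau^{1-\gamma}$ is nonincreasing on $[1,\infty)$, and that for $\tau\ge1$
$$\mathbb E(V-\tau)^+=A'(\tau)\le\tau^{-\gamma},\qquad \mathbb E\min(V,\tau)^2=2(A-\tau A')\ge2\gamma A(\tau).\tag{2}$$

### 2.3 Prefetching Profiles

A *profile* is a nondecreasing function $g$ with $-d\le g(x)\le x$. It may depend on the label and on independent randomness. Position $x$ is *released* at clock $g(x)$, provided that $g(x)<V$. Its *lead* is $\ell(x)=x-g(x)$. The *waste* and the *reserve* are
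$$w(g)=\mathbb E\int_0^\infty[\bar F_\xi(g(x))-\bar F_\xi(x)]\,dx,\qquad B_g(\tau)=\mathbb E\int_0^V\min(\ell(x),\tau)\,dx .$$
The waste is the mean content released but not watched. In steady state, $\lambda B_g(\tau)$ is the mean watched content that is already released and is due within time $\tau$. The function $B_g$ is concave, and $B_g(\tau)\le\mathbb E\min(V_e+d,\tau)\le3A(\tau)$.

The *just-in-time* profile is $g(x)=x$. To *thin* a profile by $f$ is to use it with probability $f$ and to use just-in-time otherwise. This multiplies waste and reserve by $f$.

Every scheduler induces profiles. Rerun it with $V_i$ replaced by $\infty$. Let $y_i(x)$ be the clock at which position $x$ of view $i$ is then delivered, and put $g_i(x)=\min(y_i(x),x)$.

**Lemma 1.** *The function $g_i$ does not depend on $V_i$. For every $p\ge0$, on every sample path,*
$$\sum_i\int_{g_i(x)<V_i}p(a_i+d+g_i(x))\,dx\le C\int p+\sum_i\int_{x\text{ late}}p(a_i+d+x)\,dx .$$

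*Proof.* The two runs agree until the clock of view $i$ reaches $V_i$. So a position with $g_i(x)<V_i$ is either delivered at clock $g_i(x)$, or it is late and $g_i(x)=x$. The total delivery rate is at most $C$. ∎

By the Mecke formula [2], the mean of a sum over views is computed by inserting one view into an independent copy of the arrival process. The rest of the system then serves as the independent randomness of a profile. This remains true when the arrival intensity is multiplied by a bounded function of $(a,V)$.

### 2.4 Three Tail Bounds

Let $X$ be a sum over a Poisson process, with terms in $[0,M]$ and variance at most $v$. Bennett's inequality gives
$$\mathbb P(X-\mathbb EX\ge z)\le\exp\Big(-\frac z{2M}\log\big(1+Mz/v\big)\Big).\tag{3}$$
For a martingale $X$ starting at 0 with jumps bounded by $M$, and so also for a centered Poisson sum, Freedman's inequality [3] gives
$$\mathbb P(\sup|X|\ge z,\ \langle X\rangle\le v)\le2\exp\Big(-\frac{z^2}{2v+2Mz/3}\Big).\tag{4}$$
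Finally, if the Poisson sum has variance exactly $v>0$, then for $z\ge0$
$$\mathbb P(X-\mathbb EX\ge z)\ge\tfrac14\exp\big(-(2z+4\sqrt v+16M)^2/v\big).\tag{5}$$
To prove (5), let $\mathbb Q$ multiply the intensity of terms of size $x$ by $1+\theta x$, where $\theta v=2z+4\sqrt v+16M$. The mean rises by $\theta v$, and the variance is at most $v(1+\theta M)$. By Chebyshev's inequality, the event $E$ in (5) has $\mathbb Q(E)\ge1/2$. The relative entropy is at most $\theta^2v/2$, so $\mathbb Q(E)\log(1/\mathbb P(E))\le\theta^2v/2+\log2$.

## 3 Analysis of the Optimal Starvation Probability

This section reduces the scheduling problem to a problem about one viewer. The positive constants $c,K$ depend only on $\gamma$ and may change between lines.

### 3.1 The Single-Viewer Problem

Over a window of length $\tau$, demand has variance of order $C\tau A(\tau)$. Starvation occurs when its excess exhausts both the spare capacity and the reserve. This suggests the definitions
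$$q_g(\tau)=\frac{(\varepsilon\tau+B_g(\tau))^2}{\tau A(\tau)},\qquad J(\varepsilon)=\sup_{w(g)\le\varepsilon}\ \inf_{\tau\ge1}q_g(\tau).$$

**Theorem 1.** *Assume (R). For every label, every $d\in[0,1]$ and all $C,\varepsilon$ with $1/C\le\varepsilon\le1/2$,*
$$C^{-K}e^{-KCJ(\varepsilon)}\le P^*\le C^Ke^{-cCJ(\varepsilon)} .$$

Choose $\tau_\varepsilon\in[1,\varepsilon^{-1/\gamma}]$ with $A(\tau_\varepsilon)=\varepsilon\tau_\varepsilon$. Then $q_g(\tau_\varepsilon)\le16\varepsilon$, while $q_g(\tau)\ge\varepsilon$ for $\tau\ge\tau_\varepsilon$. Hence
$$\varepsilon^2\le J\le16\varepsilon,\qquad\min_{1\le\tau\le\tau_\varepsilon}q_g(\tau)\le16\inf_{\tau\ge1}q_g(\tau).\tag{6}$$
Thinning by $f$ multiplies $q_g$ by at least $f^2$.

### 3.2 Deadline Scheduling of Released Content

Give each view a profile on arrival. Send released content at rate $C$ in earliest-deadline-first (EDF) order, even if it is late or its viewer has left. See [4] for the construction of fluid EDF. Let $Z[s,t]$ be the content released in $[s,t]$ with deadline at most $t$. Let $N[s,t]$ be the number of views contributing to it.

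**Lemma 2.** *Let $0<\sigma\le1/2$ and let $k\ge0$ be an integer. If a view starves during $[k,k+1]$, then one of a deterministic list of tests fails:*

- *$N[s,s+2\sigma]\le C$, for at most $3/\sigma$ values $s\ge k-2\sigma$;*
- *$Z[s,t]\le(1-\sigma)C(t-s)$, for intervals with $t\ge k$ and $t-s\ge\sigma$, at most $K\sigma^{-3}$ in each dyadic range of lengths.*

*Proof.* Content with deadline at most $t$ has priority over all other content. Its backlog at time $t$ is therefore $\sup_{s\le t}(Z[s,t]-C(t-s))$. Starvation at time $t$ gives $s<t$ with $Z[s,t]>C(t-s)$.

Each view contributes at most $t-s$, so $N[s,t]>C$. If $t-s<\sigma$, round $s$ down to a multiple of $\sigma$. Otherwise $2^j\sigma\le t-s<2^{j+1}\sigma$ for some $j\ge0$, and we round both endpoints outward to multiples of $2^j\sigma^2/2$. This multiplies the length by at most $1+\sigma$. Both $Z$ and $N$ increase with the interval. ∎

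Suppose that views choose independently among finitely many profiles, with probabilities that may depend on the arrival time. Suppose that $g$ always has probability at least $f$, and let $\bar w$ be the sum of the wastes of these profiles. With $\tau=t-s$,
$$\mathbb EZ[s,t]\le\lambda(\tau-fB_g(\tau)+\tau\bar w),\qquad\mathbb EN[s,s+2\sigma]\le\lambda(1+4\sigma-fB_g(1)).\tag{7}$$

For the first bound, a view contributes its watched content due in $[s,t]$, minus the part released before $s$, plus some unwatched content. Integrated over all arrival times, these terms give $\tau$, at least $fB_g(\tau)$, and at most $\tau\bar w$.

For the second bound, consider a contributing view with clock $y$ at time $s$. It has $-2\sigma\le y<V$, and monotonicity of its profile gives $\ell(y+2\sigma)\le2\sigma$. Integrate over $y$ and use $\mathbb E\int_0^V\mathbf 1\{\ell>2\sigma\}\,dx\ge B_g(1)-2\sigma$.

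The number of views playing during a unit interval is Poisson with mean at most $2\lambda$. Suppose that $[k,k+1]$ contains a starvation with probability at most $\pi$ for all large $k$. For $\lambda\ge1$, Hölder's inequality then gives
$$P^*\le K_r\,\pi^{1-1/r}\quad\text{for every }r\ge2.\tag{8}$$

*Proof of the upper bound in Theorem 1.* Take a profile that attains at least $J/2$, and thin it by $1/4$. Then replace $g(x)$ by $\max(g(x),x-\tau_\varepsilon)$. The result has waste at most $\varepsilon/4$, leads at most $\tau_\varepsilon$, and $q_g\ge J/32$ on $[1,\tau_\varepsilon]$. For $\tau\le1$, concavity gives
$$q_g(\tau)\ge(\varepsilon+B_g(1))^2\ge J/64.$$
Use this profile for every view, and let $\sigma=\varepsilon/8$.

By (7), $C-\mathbb EN\ge\frac C2(\varepsilon+B_g(1))$. By (3), each test on $N$ fails with probability at most $e^{-cCJ}$.

For a test on $Z$, the threshold exceeds the mean by at least $\frac C2(\varepsilon\tau+B_g(\tau))$. A view contributes at most $\tau$, of which at most $\min(\tau,\tau_\varepsilon)$ is unwatched. By (1) and $\varepsilon\min(\tau,\tau_\varepsilon)\le A(\tau)$,
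$$\operatorname{Var}Z\le4\lambda\tau A(\tau)+2\min(\tau,\tau_\varepsilon)\lambda\tau w(g)\le5C\tau A(\tau).$$
So (3) bounds the failure probability by
$$\exp\Big(-\frac C4\Big(\varepsilon+\frac{B_g(\tau)}\tau\Big)\log\Big(1+\frac{\varepsilon\tau+B_g(\tau)}{10A(\tau)}\Big)\Big).$$
For $\tau\le\tau_\varepsilon$ we have $\varepsilon\tau+B_g\le4A$, so this is at most $e^{-cCq_g(\tau)}\le e^{-cCJ}$. For $\tau>\tau_\varepsilon$ we have $\varepsilon\tau/A(\tau)\ge(\tau/\tau_\varepsilon)^\gamma$, so it is at most $e^{-cC\varepsilon(1+\log(\tau/\tau_\varepsilon))}$.

Since $C\varepsilon\ge1$ and $J\le16\varepsilon$, the sum over all tests is at most $K\varepsilon^{-4}e^{-cCJ}$. Apply (8) with $r=2$, and use $1/\varepsilon\le C$ and $C\ge2$. ∎

### 3.3 A Lower Bound for Every Scheduler

*Proof of the lower bound in Theorem 1.* By (2), $\mu_T\le uP_T+u^{-\gamma}$ for every $u\ge1$. Hence $\mu_T\le2P_T^{\gamma/(1+\gamma)}$. It suffices to show that $\mu_T\ge C^{-K}e^{-KCJ}$ for large $T$. We may assume $\mu_T<\varepsilon$.

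*The reserve is limited.* Let $g$ be the profile induced on a view inserted at a uniform time in $[0,T]$. Apply Lemma 1 to the views arriving in $[0,T]$, with $p$ the indicator of the period up to their last departure. This gives
$$\lambda T(1+w(g))\le C(T+d+\mathbb E\max_iV_i)+\lambda T\mu_T .$$
The expected maximum is $o(T)$, so $w(g)\le4\varepsilon$ for large $T$. By thinning and (6), some $\tau\in[1,\tau_\varepsilon]$ has $q_g(\tau)\le256J$.

Put $\tau'=\tau+d\le2\tau$. Let $H_s$ be the watched content due in $[s,s+\tau']$ and delivered before $s$. Then
$$\int_0^T\mathbb EH_s\,ds\le\lambda TB_g(\tau')\le2\lambda TB_g(\tau).$$
So $\mathbb EH_s\le4\lambda B_g(\tau)$ for a set of times $s\in[0,T]$ of measure at least $T/2$. Fix such an $s$.

*New arrivals can exhaust it.* Split the watched content due in $[s,s+\tau']$ as $D^-+D^+$, according to whether the view arrived before or after $s$. The late content in the window is at least
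$$D^-+D^+-H_s-C\tau'.$$
By (1), both parts have variance at most $v_0=8\lambda\tau A(\tau)$. Their total mean is at least $\lambda\tau'-1$ once $s\ge s_0$, where $s_0$ does not depend on $T$.

By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both $H_s\le16\lambda B_g(\tau)$ and $D^-\ge\mathbb ED^--2\sqrt{v_0}$. The Poisson sum $D^+$ is independent of $(D^-,H_s)$. Its terms are at most $\tau$, and by (2) its variance is
$$v=\lambda\int_0^\tau\mathbb E\min(V,u)^2du\ge\gamma\lambda\tau A(\tau)/4 .$$
Apply (5) to $D^+$ with $z=2\varepsilon C\tau+16\lambda B_g(\tau)+2\sqrt{v_0}+2$. We have $v_0/v\le K$ and $\tau^2/v\le K/(C\varepsilon)\le K$. The window therefore contains at least one unit of late content with probability at least $ce^{-KCq_g(\tau)}$.

Integrate over the selected $s\in[s_0,T-\tau']$. Each late position is counted for a time at most $\tau'$, so $\lambda\tau'\mu_T\ge ce^{-KCJ}$. Finally $\tau'\le2C^{1/\gamma}$. ∎

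## 4 Refining the Exponent in Heavy Traffic

This section removes the constant factors in two regimes.

### 4.1 Two Exact Formulas

For fixed $\varepsilon$, let $I_-(\varepsilon)$ and $I_+(\varepsilon)$ be the lower and upper limits of $-C^{-1}\log P^*$ as $C\to\infty$. We write $I\sim f$ if both are asymptotic to $f$ as $\varepsilon\to0$. Define
$$b(z)=\sup\{B_g(\infty):w(g)\le z\}\quad(z>0),\qquad b(0)=b(0+).$$
Mixing profiles shows that $b$ is concave. It is nondecreasing and at most $\mathbb EV_e+d$.

**Theorem 2.** *Suppose that $V$ has a finite exponential moment, and that $b(z)\ge z^{1-\zeta}$ for some $\zeta>0$ and all small $z$. Then*
$$I(\varepsilon)\sim\frac1{\mathbb EV_e}\int_0^\varepsilon b(z)\,dz .$$

**Theorem 3.** *Let $d=0$ and $h>0$. Suppose that $\bar F_\xi(x)\le e^{-h(x-y)}\bar F_\xi(y)$ for all labels and all $0\le y\le x$. Suppose also that for every $h'>h$ there are $y_1<y_2$ and a set of labels $\Xi$, with $\mathbb P(\xi\in\Xi,V>y_1)>0$, such that each label in $\Xi$ has a hazard rate at most $h'$ on $[y_1,y_2]$. Then*
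$$I(\varepsilon)\sim\frac{\varepsilon^2}{2(1-\mathbb Ee^{-hV_e})}.$$

In the proofs we fix a small $\delta>0$, then take $\varepsilon$ small, and then let $C\to\infty$. For Theorem 2 we use the notation
$$b=b(\varepsilon),\quad S=\int_0^\varepsilon b(z)\,dz,\quad L=\log^2(1/\varepsilon),\quad L'=L+d,\quad m=\mathbb E(V\wedge L).$$
Then $\varepsilon b/2\le S\le\varepsilon b$, and $\varepsilon L^r/b\to0$ for every $r$. Also $\mathbb E[1+V^2;V>L]=o(\varepsilon^2)$.

### 4.2 Bounding the Exponent by Pricing Capacity

We put a time-dependent price on capacity. We then raise the arrival rate until even the cheapest way of serving the views costs more than the capacity is worth.

**Lemma 3.** *Let $V$ have all moments. Let $p\ge0$ be bounded and integrable, and zero on $(0,\infty)$. Let $\theta>0$, and let $\phi(a,V)\ge0$ be bounded with $\int\mathbb E\phi\,da<\infty$. Put $\nu=\int\mathbb E\phi^2da$. Suppose that for every $a\le0$ and every profile,*
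$$\mathbb E\Big[(1+\theta\phi)\int_{g(x)<V}p(a+d+g(x))\,dx\Big]\ge\Psi(a),$$
*where $\Psi$ is integrable and $\rho\int_{-\infty}^0\Psi>\int p$. Then $I_+\le\theta^2\nu/2$.*

*Proof.* Constants here do not depend on $C$, on $s$ or on the scheduler. Let $\mathbb Q$ multiply the arrival intensity on $[0,s]$ by $1+\theta\phi(a-s,V)$. Let $\Lambda_s$ be the late content, weighted by $p(\text{deadline}-s)$. Lemma 1 gives $\mathbb E_{\mathbb Q}\Lambda_s\ge cC$ for large $s$.

The variable $\Lambda_s$ is bounded by the weighted watched content. That is a Poisson sum with bounded terms and second moment $O(C^2)$. By the Paley–Zygmund inequality, $\mathbb Q(\Lambda_s\ge1)\ge c$ for large $C$.

Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P)$ has mean at most $C\theta^2\nu/2$ and variance $O(C)$. Hence
$$\mathbb P(\Lambda_s\ge1)\ge c\exp(-C\theta^2\nu/2-K\sqrt C).$$
Finally, $\int_0^T\mathbb E\Lambda_s\,ds\le\lambda T\mu_T\int p$, and $\mu_T\le\|V\|_rP_T^{1-1/r}$ for every $r$. ∎

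*Upper bound in Theorem 3.* Take $0<h''<h$, put $p(t)=e^{h''t}$ for $t\le0$, and let $\phi=\int_0^Vp(a+x)\,dx\le1/h''$. By (1),
$$\nu=(1-\mathbb Ee^{-h''V_e})/h''^2.\tag{9}$$
Choose $\theta$ by $\theta\nu=(1+\delta)\varepsilon/(\rho h'')$. For small $\varepsilon$ we have $1+\theta\phi\le h/h''$. Let $\bar G(y)=\mathbb E[1+\theta\phi;V>y\mid\xi]$. For $0\le y\le x$,
$$\bar G(y)-\bar G(x)\ge(e^{h(x-y)}-1)\bar F_\xi(x)\ge(e^{h''(x-y)}-1)\bar G(x).$$
Thus $p(a+y)\bar G(y)\ge p(a+x)\bar G(x)$, so just-in-time release is cheapest. We may take $\Psi=\mathbb E[(1+\theta\phi)\phi]$, whose integral is $1/h''+\theta\nu>1/(\rho h'')$. Apply Lemma 3, and then let $\delta\to0$ and $h''\to h$. ∎

*Upper bound in Theorem 2.* Put $\tilde b(z)=b(z)/(1-\delta)+\delta bz/\varepsilon$. Let $\tilde w$ be its inverse, extended by zero on $[0,\tilde b(0)]$. It is convex, with slope at most $\eta_0=\varepsilon/(\delta b)$. Every profile has $w(g)\ge\tilde w(B_g(\infty)/(1-\delta))$. If $\eta$ is the right derivative of $\tilde w$ at $\beta$, it follows that
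$$\frac{\eta B_g(\infty)}{1-\delta}-w(g)\le\eta\beta-\tilde w(\beta).\tag{10}$$

For $t\le0$, solve $\beta'=-(\varepsilon-\tilde w(\beta))$ with $\beta(0)=0$. Put $p=\varepsilon-\tilde w(\beta)$, and let $\eta(t)$ be the right derivative of $\tilde w$ at $\beta(t)$. Then $p'=\eta p$ almost everywhere, $\eta$ is nonincreasing, and $p(-\infty)=0$. Changing variables gives
$$\int p=\tilde b(\varepsilon),\qquad\tilde S:=\int p^2=\int_0^\varepsilon\tilde b(z)\,dz\in[S,(1+4\delta)S].$$
Integration by parts gives
$$\int p\,(\eta\beta-\tilde w(\beta))=2\tilde S-\varepsilon\tilde b(\varepsilon).\tag{11}$$

Let $\phi=\int_0^{V\wedge L}p(a+d+x)\,dx\le\varepsilon L$. Since $p$ is nondecreasing on $(-\infty,0]$,
$$\nu\ge\mathbb E(V\wedge L)^2\,(\tilde S-L'\varepsilon^2)=(2-o(1))\,\mathbb EV_e\,\tilde S .$$
Choose $\theta$ by $\theta\nu=(2+\delta)\tilde S$, so that $\theta=O(1)$.

Fix $a\le0$. To bound the cost in Lemma 3 from below, keep only the positions $x<\min(L,-a-d)$. We may then take the profile to be just-in-time at all other positions. Releasing a watched position early saves at most $\ell(x)\eta(a)p(a)e^{\eta_0L'}$. Releasing an unwatched position costs at least $p(a)$. So the expectation in Lemma 3 is at least
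$$\mathbb E[(1+\theta\phi)\phi]-p(a)\big[(1+\theta\varepsilon L)e^{\eta_0L'}\eta(a)B_g(\infty)-w(g)\big].$$
The factor $(1+\theta\varepsilon L)e^{\eta_0L'}$ tends to 1. By (10), we may take $\Psi=\mathbb E[(1+\theta\phi)\phi]-p(\eta\beta-\tilde w(\beta))$. By (11),
$$\int\Psi=(m+\varepsilon)\tilde b(\varepsilon)+\delta\tilde S .$$
This exceeds $\tilde b(\varepsilon)/\rho$, since $1/\rho-m-\varepsilon=O(\varepsilon^2)$. Lemma 3 gives
$$I_+\le\frac{(2+\delta)^2\tilde S^2}{2\nu}\le(1+O(\delta))\frac S{\mathbb EV_e}.\qquad∎$$

### 4.3 Scheduling with a Virtual Reserve

We now prove the lower bound on $I_-$ in Theorem 2. The corresponding bound in Theorem 3 is proved in the Appendix. The scheduler moves to less wasteful profiles as its reserve falls.

Call an event *negligible* if its probability is at most $K(\varepsilon)e^{-C\varepsilon bM(\varepsilon)}$ for large $C$, where $M(\varepsilon)\to\infty$ as $\varepsilon\to0$. Let $1/\delta$ be an integer.

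**Long views.** Set aside capacity $\delta\varepsilon C$ to serve positions beyond $L$ just in time. The number of views that need it during a unit interval is Poisson with mean at most $\varepsilon^2C$. By (3), overflow is negligible. From now on we consider only positions up to $L$, with capacity $(1-\delta\varepsilon)C$. This reduces the reserve of any profile by $o(\varepsilon^2)$.

**Profiles.** Let $z(\beta)=\inf\{z:b(z)\ge\beta\}$. By concavity, $z(\beta)\le\varepsilon\beta/b$ on $[0,b]$. Put $\beta_j=j\delta b$ and $\beta_*=(1-7\delta)b$. For each $\beta_j\le\beta_*$, choose a profile $g_j$ with reserve $B_{g_j}(\infty)=\beta_j$ and waste at most $z(\beta_{j+1})+\delta\varepsilon$. Such a profile exists by thinning.

Let $\omega$ interpolate these waste bounds linearly on $[0,\beta_*]$, with $\omega(\beta)=\omega(0)$ for $\beta<0$. Put $\Delta=(1-4\delta)\varepsilon-\omega$, which lies in $[\delta\varepsilon,\varepsilon]$. We have $\omega(\beta)\le z(\beta+2\delta b)+\delta\varepsilon$ and $S=\int_0^b(\varepsilon-z(\beta))\,d\beta$. Therefore
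$$\int_{11\delta b}^{\beta_*}\Delta\ge S-23\delta\varepsilon b\ge(1-46\delta)S.\tag{12}$$

**The scheduler.** Define a process $Y$ starting at $C\beta_*$. It jumps down by $V_i\wedge L$ at each arrival. Between arrivals it rises at rate $\lambda m+C\Delta(Y/C)$, and it stops at the ceiling $C\beta_*$. The value $Y(u)$ is known by time $u+L'$.

A view arriving at time $a$ gets the level $\beta(a)=Y((a-3L')^+)^+/C$. It uses one of the two neighboring profiles $g_j$, chosen with the linear interpolation weights of that level. Released content is sent by EDF.

Let $D$ be the sum of $V_i\wedge L$ over the arrivals in $(s,t]$, and let $\tau=t-s$. The definition of $Y$ gives
$$D+\lambda\int_s^t\omega(Y(u)/C)\,du\le Y(s)-Y(t)+(1-4\delta\varepsilon)C\tau.\tag{13}$$

**The virtual reserve is rarely low.** Put $\vartheta=(1-\delta)\Delta/\mathbb EV_e$ and $f(y)=\exp\int_y^{C\beta_*}\vartheta(u/C)\,du$. The function $\vartheta$ is Lipschitz. Below the ceiling, the generator $\mathcal L$ of $Y$ therefore satisfies
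$$\mathcal Lf/f=-C\vartheta\Delta+\lambda\,\mathbb E\big[e^{\vartheta(V\wedge L)}-1-\vartheta(V\wedge L)\big]+O_\varepsilon(1)\le-c(\varepsilon)C .$$
Here we used $\vartheta L\to0$ and $\mathbb EV^2=2\mathbb EV_e$. At the ceiling, $f=1$ and $\mathcal Lf\le C$. Hence $\sup_t\mathbb Ef(Y(t))\le K(\varepsilon)$. By (12),
$$\mathbb P(Y(t)<11\delta bC)\le K(\varepsilon)\exp\big(-(1-47\delta)CS/\mathbb EV_e\big).\tag{14}$$

Apply Lemma 2 with $\sigma=\delta\varepsilon$. The thresholds for $Z$ are at least $(1-2\delta\varepsilon)C\tau$. We divide the tests into three groups.

**Long windows: $\tau\ge\varepsilon^{-2}$.** Bound $Z$ by all the content released for arrivals in $[s-L',t]$. Reveal each view's mark and profile at its arrival. The compensator of this sum is at most
$$\lambda(\tau+L')(1+(1-5\delta)\varepsilon)\le(1-4\delta\varepsilon)C\tau,$$
and its jumps are at most $L$. By (4), the test fails with probability at most $2e^{-c\delta^2\varepsilon^2C\tau/L}$. The sum over these tests is negligible.

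The number of remaining tests is bounded independently of $C$ and $k$, and they all start late when $k$ is large. For each of them we may assume that
$$Y(s),Y(t)\ge11\delta bC,\qquad|Y(u)-Y(s)|\le\delta^2bC\ \text{ for }u\in[s-4L',s].\tag{15}$$
The first condition is covered by (14). For the second, $Y$ is the reflection of a compensated compound Poisson process with jumps at most $L$ and an added drift at most $\varepsilon C$. By (4), the condition fails with probability at most $2e^{-c\delta^4b^2C/L^3}$, which is negligible.

Conditionally on the arrivals up to $s-L'$, the levels on $[s-L',s+L']$ are deterministic, and the arrivals there are Poisson. Under (15), the interpolation weights vary by at most $2\delta$ over this period.

**Short windows: $\tau<L'$, and the tests on $N$.** Under (15), some $g_j$ with $j\ge1$ has weight at least $1/4$ throughout. Its leads are at most $L'$, so $B_{g_j}(\tau)\ge\tau\delta b/L'$ for $\tau\le L'$. Apply (7) conditionally, with $\bar w\le\varepsilon/\delta$. Since $\varepsilon=o(b/L')$, the means of $Z/\tau$ and $N$ are below their thresholds by at least $C\delta b/(10L')$. By (3), failure is negligible.

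**Intermediate windows: $L'\le\tau<\varepsilon^{-2}$.** Define three quantities:

- $R_u$ is the watched content due after $u$ of the views that arrived by $u$;
- $H$ is the watched content released before $s$ and due after $s$;
- $W$ is the unwatched released content of the arrivals in $[s-L',t]$.

All of $H$ is due by time $t$, so
$$Z[s,t]\le D+R_s-R_t-H+W .$$
The Poisson sums $R_s$ and $R_t$ have equal means. Under (15), the conditional mean of $H$ is at least $\lambda(\beta(s)-4\delta b)\ge Y(s)-5\delta bC$. Indeed, each of the at most two positive weights at level $\beta(s)$ is smaller by at most $2\delta$ elsewhere in $[s-L',s]$. The compensator of $W$ is at most $\lambda\int_s^t\omega(Y/C)+4L'\varepsilon C$, and its predictable variation is at most $2L\varepsilon C\tau$.

By (4), the following hold under (15), outside a negligible event:
$$R_s-R_t\le2\delta bC,\qquad H\ge Y(s)-6\delta bC,$$
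$$W\le\lambda\int_s^t\omega(Y/C)+2\delta bC+\delta\varepsilon C\tau .$$
With (13), they give
$$Z[s,t]\le(1-3\delta\varepsilon)C\tau-Y(t)+10\delta bC,$$
and the test is passed.

Thus (14) is the only contribution that is not negligible. Letting $r\to\infty$ in (8) gives $I_-\ge(1-47\delta)S/\mathbb EV_e$ for small $\varepsilon$. This completes the proof of Theorem 2. ∎

## 5 Scheduling with "Least" Information

This section applies the theorems to specific labels. Suppose that $J(\varepsilon)\asymp\varepsilon^\kappa$, and fix a sufficiently large $k$. By Theorem 1, the least spare capacity $\varepsilon C\ge1$ that gives $P^*\le C^{-k}$ has order
$$C^{1-1/\kappa}(\log C)^{1/\kappa}.$$
Theorem 1 also gives $J\asymp I_\pm$, so the formulas below determine $\kappa$.

### 5.1 Hyper-Exponential Viewing Times

Let $\mathbb P(V>x)=p_1e^{-\theta_1x}+p_2e^{-\theta_2x}$ with $\theta_1>\theta_2$. Numerical values use the fit of [1]: $p_1=0.6011$, with class means of 94 and 1143 seconds. We will use the following bound. If the hazard rate is at least $h$ on $[y,x]$, then
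$$\bar F_\xi(y)-\bar F_\xi(x)\ge h(x-y)\bar F_\xi(x).\tag{16}$$

**Corollary 1.** *For hyper-exponential viewing times, the following hold.*

*(a) If $d=0$, then both with no label and with the class as label,*
$$I\sim\frac{\varepsilon^2}2\Big(\sum_{k=1}^2\frac{p_k}{\theta_k}\,\frac{\theta_2}{\theta_2+\theta_k}\Big)^{-1}.$$

*(b) If $0<d\le1$, then*
$$I\sim\frac{2d\sqrt{2\chi}}{3\,\mathbb EV_e}\,\varepsilon^{3/2},$$
*where $\chi=1/(p_1\theta_1+p_2\theta_2)$ with no label, and $\chi=1$ with the class as label.*

*(c) If $d=0$ and $\xi=\mathbf 1\{V>v\}$ for a fixed $v>0$, then $I\sim\varepsilon\,v^2\,\mathbb P(V>v)/\mathbb EV^2$.*

*(d) If $d=0$ and $\xi=V$, then $I\sim\varepsilon$.*

*Proof.* (a) In both cases Theorem 3 applies with $h=\theta_2$.

(b) Let $X$ be the amount released before playback starts. Let $f_\xi$ be the conditional density of $V$ at zero, so that $\mathbb E[1/f_\xi]=\chi$. By (16), the parts of the leads that fall after clock 0 give a reserve of at most $w/\theta_2$. Hence $B_g(\infty)\le d\,\mathbb EX+w/\theta_2$.

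The waste is at least $\mathbb E\int_0^X(1-\bar F_\xi)$. The integral is convex in $X$ and is asymptotic to $f_\xi X^2/2$ at zero. The inequalities of Jensen and Cauchy–Schwarz give $\mathbb EX\le(1+o(1))\sqrt{2\chi w}$ as $w\to0$. This is attained by releasing an amount proportional to $1/f_\xi$ on arrival and the rest just in time. So $b(z)\sim d\sqrt{2\chi z}$, and Theorem 2 applies.

(c) Releasing $[0,v)$ on arrival when $\xi=1$ wastes nothing and has reserve $v^2\mathbb P(V>v)/2$. Conversely, the conditional hazard rate is at least $\theta_2$, except on $[0,v]$ when $\xi=1$. For a position $x>v+\delta$, at least a fraction $\delta/(v+\delta)$ of its lead falls after clock $v$. By (16),
$$b(z)\le(v+\delta)^2\mathbb P(V>v)/2+O_\delta(z).$$
So $b(0+)=v^2\mathbb P(V>v)/2$, and Theorem 2 applies.

(d) Here $b(z)=\mathbb EV_e$ for all $z$. ∎

For the fitted law, the coefficient in (a) is 1.10. In (b), the class label multiplies the exponent by 1.86. In (c), the choice $v=2/\theta_2$ gives the coefficient 0.27.

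**Remark.** Consider DPS with $d=0$, in which all present viewers keep downloading and none is rejected. An arrival of the lowest weight that finds $C$ other views starves at once. The number of views is at least that of an infinite-server queue. So the exponent is at most the Poisson tail exponent $(1+o(1))\varepsilon^2/2$, whatever the weights. For the fitted law, the optimum in (a) is 2.2 times this value.

### 5.2 Disclosing the Video Duration

In [1], the provider discloses the duration of each video and the law of its degree of completion. Suppose that $d=0$ and that durations are bounded. Suppose also that, given the duration, the degree of completion lies in $(0,1]$ and its law dominates a fixed positive multiple of Lebesgue measure there. An atom at full completion is allowed.

Then (16) holds everywhere with some $h>0$, so $B_g(\infty)\le w(g)/h$. Taking $\tau=1$ and using (6) gives $J\asymp\varepsilon^2$. Under these assumptions, disclosing the duration improves the exponent by at most a constant factor.

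### 5.3 Pareto Viewing Times

**Corollary 2.** *Let $d=0$ and $\mathbb P(V>x)=(1+x/(\alpha-1))^{-\alpha}$, with no label. Then $J\asymp\varepsilon$ for $1<\alpha<2$, and $J\asymp\varepsilon^{2-1/(\alpha-1)}$ for $\alpha>2$.*

*Proof.* Constants may depend on $\alpha$. Put $x_*=\varepsilon^{-1/(\alpha-1)}$ and $u=\min(1,\alpha-1)$. Then $\tau/A(\tau)\asymp\tau^u$ for $\tau\ge1$. We show that $J\asymp\varepsilon^2x_*^u$.

The hazard rate is at least $c/x_*$ on $[0,x_*]$. By (16), every profile with waste at most $\varepsilon$ has
$$B_g(x_*)\le Kx_*\varepsilon+x_*\mathbb P(V_e>x_*)\le K\varepsilon x_* .$$
Taking $\tau=x_*$ gives the upper bound.

For the lower bound, put $r=2(\alpha-1)/u>\alpha$. Use the leads $\ell(x)=c_0x_*\min(1,x/x_*)^r$. For small $c_0$ they define a profile with $\ell(x)\le x/2$. Its waste is at most $K\int\ell(x)x^{-\alpha-1}dx\le Kc_0\varepsilon\le\varepsilon$. For $1\le\tau\le x_*$,
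$$B_g(\tau)\ge c_0\tau\,\mathbb P\big(V_e>x_*(\tau/x_*)^{1/r}\big)\ge c\,\varepsilon\tau(x_*/\tau)^{u/2}.$$
Hence $q_g(\tau)\ge c\varepsilon^2x_*^u$. For $\tau>x_*$, the term $\varepsilon\tau$ alone gives this bound. ∎

By (6), no label improves on the order $\varepsilon$. The generalized Pareto fit in [1] has $\alpha\approx1.28$. Both that fit and the hyper-exponential fit have adjusted $R^2$ above 0.97. Yet with no label and no start-up delay, they call for spare capacities of order $\log C$ and $\sqrt{C\log C}$ respectively.

## 6 Related Work

The starvation of a single stream has been analyzed through its tradeoff with the initial buffer [5], and lower bounds over all policies are known for multipath delivery [6]. Hsieh and Hou [7] established heavy-traffic optimality of schedulers for a fixed set of streams over fading channels. Flow arrivals and departures were studied in [8] and [1], for prescribed sharing disciplines.

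Rao et al. [9] quantified the traffic wasted by early departures. Chen, Zhou and Chiu [10] proposed to allocate bandwidth using the statistics of such departures. The idea of prefetching for viewers who are unlikely to leave thus precedes this paper.

The closest mathematical work is that of Tadrous, Eryilmaz and El Gamal [11]. They study the exponent in $C$ of the outage probability when unit requests are predicted ahead of time and served by EDF. They also consider false predictions that waste capacity. With load proportional to capacity, their upper and lower bounds for a fixed positive look-ahead do not match. The value of very limited advice on job sizes has been studied for mean response time [12], [13].

Several of our tools are established ones. Optimizing over a window length comes from many-sources large deviations [14]. The demand criterion behind Lemma 2 is the standard one for EDF [15]. The function $f$ in Section 4.3 follows the local adjustment coefficients of ruin theory [16].

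The present work differs in three respects. The lead of every position is a decision, and its cost is set by the conditional law of the viewing time. The bounds hold over all adaptive schedulers. They also match, up to constants under (R) and asymptotically in the two regimes of Section 4.

## 7 Conclusion

For a link of constant capacity and viewing times satisfying (R), the optimal starvation exponent is determined up to constants by the tradeoff between waste and reserve for one viewer. We obtained exact heavy-traffic formulas in two light-tailed regimes. For hyper-exponential viewing times, the class of a view affects at most the constant, while a start-up delay or one error-free threshold bit changes the order. The exact exponent at a fixed load remains open, as do the exact constants for Pareto tails and the effect of fading.

## Appendix: A Scheduler Attaining Theorem 3

Fix $h'>h$ and the corresponding $\Xi,y_1,y_2$. Call a view *central* if its label is in $\Xi$ and its clock is in $[y_1,(y_1+y_2)/2]$. At late times, the number of central views is Poisson with mean $\lambda q$ for some $q>0$. Let $n(t)$ be the number of playing views, and put
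$$G(t)=\int_0^te^{-h'(t-u)}(C-n(u))\,du .$$

This is a deterministic term minus a Poisson sum with terms at most $1/h'$. Its mean tends to $\varepsilon C/h'$. By the computation in (9), its variance is at most $C(1-\mathbb Ee^{-h'V_e})/h'^2$. Also $G(t+u)\le G(t)^++Cu$, so bounds on a time grid of mesh $\delta\varepsilon$ extend to whole intervals with an error of $\delta\varepsilon C$. For large $k$, (4) therefore gives
$$\mathbb P\Big(\min_{[k,k+1]}G\le3\delta\varepsilon C\Big)\le K(\varepsilon)\exp\Big(-\frac{(1-O(\delta))\,C\varepsilon^2}{2(1-\mathbb Ee^{-h'V_e})}\Big).\tag{17}$$
In the same way, choose $M_0$, independent of $\varepsilon$, so that $G$ exceeds $M_0\varepsilon C$ in a late unit interval with probability at most the right side of (17). Choose $T_0$ with $M_0e^{-h'T_0}\le\delta$, and put $M=4M_0/q$.

A view with label in $\Xi$ and clock $y\in[y_1,y_2]$ gets the buffer cap $\min(M\varepsilon,y_2-y)$. All other caps are zero. The scheduler first gives rate 1 to every view with an empty buffer. It uses the remaining capacity to fill buffers up to their caps, in order of arrival. If more than $C$ buffers are empty, some views starve, and the scheduler treats their missing content as delivered.

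Let $U$ be the total buffered content. The content discarded at departures has jumps at most $M\varepsilon$ and compensator at most $h'U\,dt$. Let $\mathcal M$ be the compensated process. Outside an event of probability $Ke^{-cC}$, with $c$ independent of $\varepsilon$, the following hold throughout $[k-T_0,k+1]$:

- there are at least $qC/4$ central views;
- $n\le(1+\delta/M)C$;
- $\big|\int_{k-T_0}^te^{h'(u-k)}d\mathcal M(u)\big|\le\delta\varepsilon C/2$.

The first two follow from Poisson bounds on the cells of a fine time grid. The third follows from (4), since the jumps are $O(\varepsilon)$ and, under the second, the predictable variation is $O(\varepsilon^2C)$.

Suppose that these hold, that $G\le M_0\varepsilon C$ on the same interval, and that a view starves at $t\in[k,k+1]$. More than $C$ buffers are then empty, so $U(t)\le M\varepsilon(n(t)-C)\le\delta\varepsilon C$.

Let $s$ be the supremum of the times in $[k-T_0,t]$ at which $U\ge M_0\varepsilon C$, or $s=k-T_0$ if there are none. On $(s,t]$ some central view is below its cap, so all capacity is in use. Hence
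$$d(U-G)\ge-h'(U-G)\,du-d\mathcal M .$$
In the first case, $U(s)-G(s)\ge-M\varepsilon$. In the second, $e^{-h'(t-s)}(U(s)-G(s))\ge-\delta\varepsilon C$. Integrating gives, for large $C$,
$$G(t)\le U(t)+2\delta\varepsilon C\le3\delta\varepsilon C .$$
This is the event in (17). Apply (8) with $r\to\infty$, and then let $\varepsilon\to0$, $\delta\to0$ and $h'\to h$. This completes the proof of Theorem 3. ∎
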